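\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\X}{\mathcal{X}_\kappa}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title{Dose fractionation with unknown orientations:\\ lifting statistics from randomly tilted projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f:\R^n\to\R$ be an object whose copies appear in unknown orientations. Suppose each copy can be imaged by $m$-dimensional projections at known tilts, in white Gaussian noise whose variance is the inverse of the dose. We prove that a few randomly tilted projections can replace a continuous tilt series, which for uniform tilts is the unprojected orbit-recovery model up to a fixed filter. Every statistic of the continuous series with a finite fourth moment under pure noise has a counterpart with the same mean and no larger variance.

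With a factor $1+\eps$ more dose on average, $(1+1/\eps)\,\SNR$ images per copy suffice on average. Here $\SNR$ is a known bound on the signal-to-noise ratio of one full-dose image. If the dose limit must hold for every copy and $\eps\le1$, the mean count is $O(\SNR/\eps+1/\eps^2)$. Neither count otherwise depends on the resolution or on the distribution of the orientations. For $(n,m)=(3,2)$ and uniform tilts, the first count is optimal among non-adaptive schemes as $\eps\to0$, including its constant.

The randomness is needed. For $n\ge2m-1$ and uniform orientations, a generic fixed pair of tilts determines the invariant moments of compactly supported mixtures up to order $2m-1$. However, every fixed finite scheme confuses two mixtures of Schwartz functions whose moments differ at order $2m$.
\end{abstract}

\section{Introduction}

Single-particle cryo-electron microscopy (cryo-EM) asks for a function $f:\R^n\to\R$, given many noisy images of it taken in unknown orientations. An image has the form
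\begin{align}
 y=P(R\cdot f)+\xi, \label{eq:proj}
\end{align}
where $R\in\SO(n)$ is random and unobserved, $(R\cdot f)(x)=f(R^{-1}x)$, the operator $P$ integrates out the last $n-m\ge1$ coordinates, and $\xi$ is noise. The physical case is $(n,m)=(3,2)$. Much of the theory has been developed for the simpler unprojected model
\begin{align}
 Y=R\cdot f+\xi; \label{eq:unproj}
\end{align}
see, for example, \cite{bandeira,nonuniform}. One would like to know when results about \eqref{eq:unproj} can be used for projection data.

Balanov, Bendory and Edidin \cite{BBE} gave an answer in terms of population moments, extending a theorem of Kam \cite{kam}. If $R$ is Haar-uniform and $d\le m$, then the $d$-th moment of \eqref{eq:proj} determines the $d$-th moment of \eqref{eq:unproj}. They left open the cases of non-uniform orientations and of orders $d>m$, and their theorem does not compare estimation errors. Later work shows that three projected moments identify a generic band-limited volume, under uniform orientations and a condition on the radial shells \cite{provable}. That proof is specific to the model and does not transfer other results from \eqref{eq:unproj}.

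Electron microscopists have asked a closely related question since the 1970s. The physical version of \eqref{eq:unproj} is a tomogram, obtained by tilting one particle through known angles and dividing a limited electron dose among the images. The dose fractionation theorem of Hegerl and Hoppe \cite{HH} says that dividing the dose does not reduce the statistical significance of a reconstructed voxel. It presumes that the data can be aligned \cite{mcewen}. A tomogram of one particle also needs a number of tilts proportional to the resolution, by the Crowther criterion \cite{crowther}. If the particles are too noisy to be aligned with one another, the views missing from one cannot simply be supplied by another. It is then unclear how many tilts are needed to retain the information in the tomogram.

We show that, when the tilts are drawn at random for each particle, this number is governed by the signal-to-noise ratio alone. Our main result, Theorem~\ref{thm:main}, constructs sparse random tilt schemes that use almost the same dose as the tomogram. It also constructs a linear map from statistics of tomograms to statistics of the sparse data, which preserves means and does not increase variances. The statement is exact at every noise level and sample size, and it holds conditionally on the particles. It therefore covers all moment orders, all orientation distributions and heterogeneous samples at once.

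One special case is close to \eqref{eq:proj}. Take a volume band-limited at the Nyquist frequency, and record a Poisson number of images of each particle, with mean $1+\SNR$, at known uniformly random tilts. In mean squared error, these data are at least as good as \eqref{eq:unproj} with the same noise variance (Corollary~\ref{cor:cryo}).

Unlike \eqref{eq:proj}, this acquisition model may image a particle more than once. Three further results show that the number of images, the randomness and the tilting are all needed.
\begin{itemize}
\item For $(n,m)=(3,2)$, no non-adaptive scheme with the same mean dose can use asymptotically fewer images (Theorem~\ref{thm:lower}).
\item For $n\ge2m-1$, fixed tilts raise the threshold $d\le m$ of \cite{BBE} to $d\le2m-1$, and for mixtures they cannot raise it further (Theorem~\ref{thm:fixed}). In cryo-EM, two orthogonal images recover the third moment stably, with a sharp constant independent of the resolution.
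\item Without tilting, the order-$m$ theorem of \cite{BBE} holds for mixtures if and only if the viewing plane is uniformly distributed (Theorem~\ref{thm:untilted}).
\end{itemize}

The idea behind the main theorem is to replace the exponential $e^{\lambda Y(h)-\lambda\|h\|^2/2}$ of a linear functional of the tomogram by a product $\prod_i(1+c_iy_i(h))$ over the images. If images arrive at the right random rate, the two have the same mean, and their second-moment kernels are ordered. Since exponentials span a dense set of statistics, this proves the theorem.

Several ingredients come from other fields. The product is a form of the Poisson estimator of an exponential \cite{beskos}. For constant rates, the kernel comparison reflects the Fock space structure shared by Gaussian and Poisson processes \cite{LP}. The closest earlier result we know is that of Polyanskiy and Wu \cite{PW}: a memoryless noisy channel is dominated, in the ``less noisy'' order, by a channel that reveals a random subset of the coordinates exactly. Our passage from variances to relative entropy follows \cite{MP}. In our setting the revealed coordinates are noisy, their total dose is constrained, and the estimators are explicit. The asymptotic equivalence of regression and white noise \cite{BL} is similar in spirit, but it requires smoothness, which we do not assume.

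\section{Preliminaries}

\paragraph{Notation.}
Objects are real-valued functions in $L^1(\R^n)$, and $\widehat f(\omega)=\int f(x)e^{-i\langle\omega,x\rangle}dx$. With $\iota(\eta)=(\eta,0)\in\R^n$ for $\eta\in\R^m$, the Fourier slice theorem reads
\begin{align}
 \widehat{P(Q\cdot g)}(\eta)=\widehat g(Q^{-1}\iota(\eta)),\qquad Q\in\SO(n). \label{eq:slice}
\end{align}
We call $E_Q=Q^{-1}\iota(\R^m)$ the slice of $Q$. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. We often use the Schur product theorem: an entrywise product of positive semidefinite matrices is positive semidefinite.

\subsection{Tilt series and tomograms}

An \emph{observation at dose $s$} of a vector $x$ in a real separable Hilbert space is the Gaussian family $y(k)=\langle k,x\rangle+s^{-1/2}\xi(k)$, where $\xi$ is standard white noise. Thus dose $s$ corresponds to noise variance $\sigma^2=1/s$.

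A \emph{particle} is an object in its actual pose, such as $g=R\cdot f$. We fix a known $\kappa>0$ and consider the rotation-invariant class
\begin{align}
 \X=\bigl\{g:\ \|P(Q\cdot g)\|^2_{L^2(\R^m)}\le\kappa\ \text{ for all }Q\in\SO(n)\bigr\}.
\end{align}
No band limit is imposed.

A \emph{scheme} is a random finite list $(Q_i,s_i)_{i=1}^N$ of tilts $Q_i\in\SO(n)$ and doses $s_i>0$. It is drawn afresh for each particle, independently of the particles and of the noise, so all schemes are non-adaptive. The \emph{tilt series} of $g$ consists of this list and of observations $y_i$ of $P(Q_i\cdot g)$ at doses $s_i$, with independent noise. Its total dose is $\sum_is_i$. A scheme is \emph{fixed} if the list is deterministic.

The benchmark spreads a dose $\lambda$ over the tilts according to a probability measure $\tau$ on $\SO(n)$. Let $\mathcal H=L^2(\tau;L^2(\R^m))$, and define $x_g\in\mathcal H$ by $x_g(Q)=P(Q\cdot g)$. The \emph{$(\tau,\lambda)$-tomogram} of $g$ is an observation $Y$ of $x_g$ at dose $\lambda$. It is \emph{complete} if $\tau$ is the Haar measure. A measure supported on a limited range of tilts gives a tomogram with a missing wedge. Throughout,
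\begin{align}
 \SNR=\kappa\lambda .
\end{align}
This bounds the signal energy of a whole image at dose $\lambda$, divided by the noise variance. It is not a per-pixel ratio.

\subsection{The complete tomogram and the unprojected model}

The next lemma is a standard consequence of \eqref{eq:slice}. We include it to fix the constants. Put $c_{n,m}=(2\pi)^{n-m}|\mathbb S^{m-1}|/|\mathbb S^{n-1}|$, and let $A$ be the Fourier multiplier $(c_{n,m}|\omega|^{m-n})^{1/2}$. It commutes with rotations.

\begin{lem}\label{lem:unproj}
The complete tomogram of $g\in\X$ is equivalent to an observation of $Ag\in L^2(\R^n)$ at dose $\lambda$. If $(n,m)=(3,2)$ and $\widehat g$ is supported in $\{|\omega|\le\pi\}$, then filtering it and adding independent noise produces an observation of $g$ itself at dose $\lambda$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:unproj}]
Define $\mathcal U:L^2(\R^n)\to\mathcal H$ by
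\[
 \widehat{(\mathcal Uk)(Q)}(\eta)=\bigl(|\eta|^{n-m}/c_{n,m}\bigr)^{1/2}\,\widehat k(Q^{-1}\iota(\eta)).
\]
Polar coordinates and Plancherel's theorem show that $\mathcal U$ is an isometry, and $x_g=\mathcal UAg$ by \eqref{eq:slice}. Hence $k\mapsto Y(\mathcal Uk)$ observes $Ag$ at dose $\lambda$, and the rest of $Y$ is independent noise.

Since $c_{3,2}=\pi$, the operator $A^{-1}$ is a contraction on the band $\{|\omega|\le\pi\}$. Apply it on that band and discard the other frequencies. This leaves $g$ plus Gaussian noise of covariance at most $\lambda^{-1}I$, and independent noise makes up the difference.
\end{proof}

\subsection{Moments and domination}

A \emph{mixture} is a random object $f$ that takes finitely many values and is independent of the rotation $R\sim\rho$. Its $d$-th unprojected moment is
\begin{align}
 M^{(d)}_\rho(\omega_1,\dots,\omega_d)=\E\prod_{j=1}^d\widehat f(R^{-1}\omega_j).
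\end{align}
When $\rho$ is the Haar measure we write $M^{(d)}$ and call it the invariant moment. By \eqref{eq:slice}, the $d$-th moments of the noiseless images in a fixed scheme amount to the restriction of $M_\rho^{(d)}$ to $(E_{Q_1}\cup\dots\cup E_{Q_N})^d$.

The main theorem concerns a stronger relation than recovery of moments. Call a real statistic of $K$ tomograms \emph{regular} if it has a finite fourth moment when all $K$ particles are zero. Bounded statistics and polynomials are regular.

\begin{definition}[Domination]\label{def:dom}
A scheme \emph{dominates} the $(\tau,\lambda)$-tomogram if, for every $K\ge1$, there is a linear map $\T$ from regular statistics of $K$ tomograms to statistics of $K$ tilt series such that
\begin{align}
 \E_{\mathbf g}[\T\theta]=\E_{\mathbf g}[\theta],\qquad \E_{\mathbf g}[(\T\theta)^2]\le\E_{\mathbf g}[\theta^2] \label{eq:dom}
\end{align}
for every regular $\theta$ and all particles $\mathbf g=(g_1,\dots,g_K)\in\X^K$.
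\end{definition}

\section{Main results}

We first prove the domination theorem and draw its consequences. We then show that its number of images is optimal, and determine what remains possible with fixed tilts or with no tilts. The section ends with an algorithm for the lifted moments.

\subsection{Domination under random tilts}

\begin{thm}[Dose fractionation with unknown orientations]\label{thm:main}
Let $\kappa,\lambda>0$, and let $\tau$ be any probability measure on $\SO(n)$. Each of the following schemes draws its tilts independently from $\tau$ and dominates the $(\tau,\lambda)$-tomogram.
\begin{enumerate}
\item For $\eps>0$, take a Poisson number $N$ of images, each at dose $\eps/\kappa$, with
\begin{align}
 \E N=(1+1/\eps)\,\SNR .
\end{align}
The mean total dose is $(1+\eps)\lambda$.
\item For $0<\eps\le1$, use the scheme defined by \eqref{eq:reserve} below. Its total dose never exceeds $(1+\eps)\lambda$, and
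\begin{align}
 \E N\le 6\,\SNR/\eps+15/\eps^2 .
\end{align}
\end{enumerate}
\end{thm}

Part~(2) matters because radiation damage limits the dose of each particle. It also shows that the result does not come from overexposing a few particles.

Both schemes are instances of one construction. Run a clock $u$ from $0$ to $\lambda$. A \emph{dose rule} is a positive left-continuous function $s(u)$ that may depend on the arrival times before $u$. Arrivals $u_1<u_2<\cdots$ occur with intensity $1/c(u)$, where
\begin{align}
 \frac1{c(u)}=\kappa+\frac1{s(u)}. \label{eq:rate}
\end{align}
The $i$-th arrival calls for an image of dose $s_i=s(u_i)$ at an independent tilt $Q_i\sim\tau$. Put $c_i=c(u_i)=s_i/(1+\kappa s_i)$. We require that, for each $k$, the rule stays between two positive constants up to the $k$-th arrival.

Let $t_k$ be the $k$-th arrival time, or $\lambda$ if there are fewer than $k$ arrivals. For bounded predictable $F$, the compensation formula \cite{bremaud} states that
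\begin{align}
 \E\sum_{u_i\le t_k}F(u_i)=\E\int_0^{t_k}\frac{F(u)}{c(u)}\,du. \label{eq:comp}
\end{align}
For $h\in\mathcal H$, define one statistic of the tomogram and one of the tilt series:
\begin{align}
 e_h=\exp\Bigl(\lambda Y(h)-\frac\lambda2\|h\|^2\Bigr),\qquad
 \widetilde e_h=\prod_{i=1}^N\bigl(1+c_i\,y_i(h(Q_i))\bigr). \label{eq:exp}
\end{align}

\begin{lem}[Comparison of kernels]\label{lem:kernel}
Suppose that a dose rule gives finitely many arrivals almost surely. For all $g\in\X$ and $h_1,\dots,h_p\in\mathcal H$,
\[
 \E_g[\widetilde e_{h_j}]=\E_g[e_{h_j}],\qquad
 \bigl(\E_g[\widetilde e_{h_j}\widetilde e_{h_l}]\bigr)_{j,l}\preceq\bigl(\E_g[e_{h_j}e_{h_l}]\bigr)_{j,l}.
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Put $\mu_j=\langle h_j,x_g\rangle$ and $\Gamma_{jl}=\mu_j+\mu_l+\langle h_j,h_l\rangle$. Gaussian integration gives
\[
 \E_g[e_{h_j}]=e^{\lambda\mu_j},\qquad \E_g[e_{h_j}e_{h_l}]=e^{\lambda\Gamma_{jl}}.
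\]
For every $t\ge0$, the matrix $(e^{t\Gamma_{jl}})$ is positive semidefinite by the Schur product theorem. The matrix
\[
 D_{jl}=\kappa\langle h_j,h_l\rangle-\int\langle h_j(Q),x_g(Q)\rangle\langle h_l(Q),x_g(Q)\rangle\,d\tau(Q)
\]
is also positive semidefinite, by Cauchy--Schwarz and the bound $\|x_g(Q)\|^2\le\kappa$.

Condition on the arrival times, which makes the images independent. The variable $y_i(h_j(Q_i))$ has mean $\mu_j$. By \eqref{eq:rate}, its product with $y_i(h_l(Q_i))$ has mean
\[
 (s_i^{-1}+\kappa)\langle h_j,h_l\rangle-D_{jl}=c_i^{-1}\langle h_j,h_l\rangle-D_{jl}.
\]
The partial products in \eqref{eq:exp} over $u_i\le u$ therefore have conditional means and second moments
\[
 \alpha_j(u)=\prod_{u_i\le u}(1+c_i\mu_j),\qquad
 B_{jl}(u)=\prod_{u_i\le u}\bigl(1+c_i\Gamma_{jl}-c_i^2D_{jl}\bigr).
\]
In particular, $B(u)\succeq0$ and $\alpha_j(u)^2\le B_{jj}(u)$.

Fix $a\in\R^p$ and consider
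\[
 V(u)=\sum_{j,l}a_ja_l\,B_{jl}(u)\,e^{(\lambda-u)\Gamma_{jl}}\ \ge0.
\]
Between arrivals, the $(j,l)$ term has derivative $-\Gamma_{jl}$ times itself. At an arrival, it jumps by $c\Gamma_{jl}-c^2D_{jl}$ times itself. All terms are bounded up to time $t_k$, so \eqref{eq:comp} applies. The two contributions of $\Gamma_{jl}$ cancel, leaving
\[
 \E V(t_k)-V(0)=-\E\int_0^{t_k}c(u)\sum_{j,l}a_ja_l\,B_{jl}(u)\,e^{(\lambda-u)\Gamma_{jl}}D_{jl}\,du\ \le0,
\]
again by the Schur product theorem. Almost surely $t_k=\lambda$ for large $k$, so Fatou's lemma gives $\E V(\lambda)\le V(0)$. This is the matrix inequality.

The same calculation for $\alpha_j(u)e^{(\lambda-u)\mu_j}$ has exact cancellation, and gives
\[
 \E\bigl[\alpha_j(t_k)e^{(\lambda-t_k)\mu_j}\bigr]=e^{\lambda\mu_j}.
\]
Taking $a$ to be the $j$-th coordinate vector above shows that $\E B_{jj}(t_k)$ is bounded in $k$. The variables in the last display are thus bounded in $L^2$, and we may let $k\to\infty$. We obtain $\E\alpha_j(\lambda)=e^{\lambda\mu_j}$.
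\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that every dose rule with finitely many arrivals dominates the tomogram. For $K$ particles, let $\T$ send the product of $e_{h^{(1)}},\dots,e_{h^{(K)}}$, with one factor for each particle, to the product of $\widetilde e_{h^{(1)}},\dots,\widetilde e_{h^{(K)}}$. Given $\mathbf g$, the data of different particles are independent. Means therefore multiply, and second-moment matrices multiply entrywise. Entrywise products preserve the order $\preceq$ among positive semidefinite matrices. Hence Lemma~\ref{lem:kernel} gives \eqref{eq:dom} for all finite linear combinations of these products. The inequality also shows that the linear extension is well defined.

These combinations are dense in $L^4$ of the Gaussian law at $\mathbf g=0$. Given a regular $\theta$, choose combinations $\theta_k\to\theta$ in that space. The likelihood ratio of $\mathbf g$ against $0$ is square integrable, so $\E_{\mathbf g}(\theta_k-\theta)^2\to0$ for every $\mathbf g$. By \eqref{eq:dom}, the sequence $\T\theta_k$ converges in mean square under every $\mathbf g$.

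Choose a subsequence that converges almost surely under $\mathbf g=0$, and call its limit $\T\theta$. The laws of the tilt series under different $\mathbf g$ are mutually absolutely continuous, by the Cameron--Martin theorem applied conditionally on the tilts and doses. Thus this one statistic is the mean-square limit under every $\mathbf g$. It does not depend on the approximating sequence, it is linear in $\theta$, and it satisfies \eqref{eq:dom}.

Part~(1) is the constant rule $s(u)=\eps/\kappa$, whose intensity is $\kappa(1+1/\eps)$.

For part~(2), put $\delta=\eps/2$ and $\beta=\delta/(2+\delta)$. We maintain a reserve $S(u)$ and spend a fixed fraction of it on each image:
\begin{align}
 S(u)=\delta\lambda+(1+\delta)u-\sum_{u_i\le u}s_i,\qquad s(u)=\beta S(u-). \label{eq:reserve}
\end{align}
Each arrival multiplies the reserve by $1-\beta$. Up to time $t_k$, the reserve therefore lies between $(1-\beta)^k\delta\lambda$ and $(1+\eps)\lambda$. Since it stays positive, the total dose is at most $(1+\eps)\lambda$.

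It remains to count the arrivals. Let $v=1/S$. Between arrivals $v'=-(1+\delta)v^2$. An arrival increases $v$ by $\delta v/2$, and arrivals have intensity $\kappa+v/\beta$. Since $\delta/(2\beta)=1+\delta/2$, formula \eqref{eq:comp} gives
\[
 0\le\E v(t_k)=\frac1{\delta\lambda}+\frac\delta2\,\E\int_0^{t_k}(\kappa v-v^2)\,du.
\]
Write $I=\E\int_0^{t_k}v\,du$. By Cauchy--Schwarz and the last display,
\[
 I^2\le\lambda\,\E\int_0^{t_k}v^2du\le\kappa\lambda I+2/\delta^2 ,
\]
so $I\le\kappa\lambda+\sqrt2/\delta$. As $1/\beta=1+4/\eps\le5/\eps$,
\[
 \E\min(N,k)\le\kappa\lambda+I/\beta\le6\kappa\lambda/\eps+15/\eps^2 .
\]
Letting $k\to\infty$ proves the bound and shows that $N$ is finite almost surely.
\end{proof}

The map $\T$ does not depend on the particles. We may therefore average \eqref{eq:dom} over any model of how they were generated.

\begin{corollary}[Transfer of statistical guarantees]\label{cor:transfer}
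Suppose that a scheme dominates a tomogram, and let the particles $g_1,\dots,g_K\in\X$ have an arbitrary joint law.
\begin{enumerate}
\item Let $\theta$ be an estimator in $\R^p$ or $\ell^2$ with regular coordinates, and apply $\T$ to each coordinate. For every target $z$, either fixed or a function of the objects and their poses,
\[
 \E\|\T\theta-z\|^2\le\E\|\theta-z\|^2.
\]
\item For every test between two hypotheses based on the tomograms, there is a test based on the tilt series whose error probabilities are at most four times as large.
\item For any two joint laws of the particles, the Kullback--Leibler divergence between the laws of the tilt series is at least that between the laws of the tomograms.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:transfer}]
For (1), condition on $(\mathbf g,z)$, expand the square and use \eqref{eq:dom}. For (2), threshold $\T\theta$ at $1/2$, where $\theta\in\{0,1\}$ is the given test. If the correct answer is $b$, the error probability is at most $4\E(\T\theta-b)^2\le4\E(\theta-b)^2$.

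For (3), recall that $1+\chi^2(\mu\|\nu)$ is the supremum of $2\E_\mu\theta-\E_\nu\theta^2$. The supremum is the same over bounded $\theta$ and over $\theta\in L^1(\mu)\cap L^2(\nu)$. So \eqref{eq:dom} gives the assertion for $\chi^2$, for every pair of particle laws. Apply it to convex combinations of the two given laws, and use
\[
 \mathrm{KL}(\mu\|\nu)=\int_0^1\chi^2\bigl(\mu\,\|\,(1-t)\mu+t\nu\bigr)\,\frac{dt}t. \qedhere
\]
\end{proof}

\begin{corollary}[Cryo-EM with a Poisson number of views]\label{cor:cryo}
Let $(n,m)=(3,2)$, and consider particles in $\X$ whose Fourier transforms are supported in $\{|\omega|\le\pi\}$. Image each particle a Poisson number of times, with mean $1+\kappa/\sigma^2$, at known independent Haar-uniform tilts and with noise variance $\sigma^2$. Then \eqref{eq:dom} and Corollary~\ref{cor:transfer} hold with the tomograms replaced by the unprojected observations \eqref{eq:unproj}, in white noise of the same variance $\sigma^2$.
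\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:cryo}]
Take $\lambda=\sigma^{-2}$ and $\eps=\kappa\lambda$ in Theorem~\ref{thm:main}(1). By Lemma~\ref{lem:unproj}, a regular statistic of the unprojected data is a function of the tomograms and of independent noise. Averaging over that noise preserves its mean and its regularity, and does not increase its second moment. Now apply $\T$.
\end{proof}

In the high-noise limit, the mean number of images per particle tends to one. Mean squared error bounds for \eqref{eq:unproj} hold for these data with the same constants, whether or not the orientations are uniform.

\begin{remark}[Limited tilt range]
For a restricted $\tau$, Theorem~\ref{thm:main} compares with a tomogram that has the same missing wedge. Identification of moments is unaffected by the wedge. Suppose that the slices of the tilts in the support of $\tau$ cover a nonempty open set $\Omega$. In cryo-EM, any interval of angles about one axis in the image plane has this property. In the Poisson scheme, particles with at least $d$ images determine $M_\rho^{(d)}$ on $\Omega^d$. For compactly supported objects this moment is real-analytic, so it is determined everywhere, for every $d$ and every $\rho$.
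\end{remark}

\subsection{Optimality of the number of images}

The next theorem allows unequal doses and arbitrarily dependent tilts.

\begin{thm}[Lower bound on the number of images]\label{thm:lower}
Let $(n,m)=(3,2)$. There is an absolute constant $C$ such that every scheme that dominates the complete tomogram of dose $\lambda$, with mean total dose at most $(1+\eps)\lambda$, satisfies
\[
 \E N\ge(1-C\eps)\,\SNR/\eps .
\]
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the problem of estimating a uniform sign $\zeta$ from an observation of $\zeta x$ at dose $s$. Put $t=s\|x\|^2$, and let $Z$ be standard normal. The posterior mean is $\tanh L$, where $L=t\zeta+\sqrt tZ$. The law of $L$ has density $e^{-t/2}\cosh(\cdot)$ with respect to that of $\sqrt tZ$. The least mean squared error is therefore
\[
 1-J(t):=e^{-t/2}\,\E\operatorname{sech}(\sqrt tZ).
\]
The product formula for $\cosh$ shows that $t\mapsto\operatorname{sech}(\sqrt tZ)$ is log-convex. Hence $J$ is increasing and concave, with $J(0)=0$, and so it is subadditive. Taylor expansion gives $J(t)=t-t^2+O(t^3)$.

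Next we build an object that is rarely visible, but has nearly full energy when it is. For $0<b<1$, define a function on $\mathbb S^2$ by
\[
 w(u)=\frac{|u_3|}{\sqrt{u_3^2-b^2}}\quad\text{if }|u_3|>b,\qquad w(u)=0\quad\text{otherwise}.
\]
On a great circle we have $u_3=H\cos\vartheta$ for some $H\in[0,1]$. The substitution $H\sin\vartheta$ shows that the mean of $w$ over the circle is $1$ if $H>b$, and it is $0$ otherwise. A uniformly random great circle has $H>b$ with probability $p=\sqrt{1-b^2}$.

Choose a smooth even $\phi$ with $\phi^2\le w$, and put $\widehat f(\omega)=a(|\omega|)\phi(\omega/|\omega|)$. Here $a\in C_c^\infty(0,\infty)$ is real, and is normalized so that $\|P(Q\cdot f)\|^2$ equals $\kappa$ times the mean of $\phi^2$ over $E_Q\cap\mathbb S^2$. Then $f\in\X$, and a uniformly random projection of $f$ vanishes with probability at least $1-p$. We can make $\|x_f\|^2$ arbitrarily close to $\kappa p$.

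Fix $R$ and take the particle $\zeta R\cdot f$. Applying Corollary~\ref{cor:transfer}(1) to the posterior mean of $\zeta$ gives
\[
 J(\lambda\|x_f\|^2)\le\E\,J\Bigl(\sum_is_i\|P(Q_iR\cdot f)\|^2\Bigr).
\]
Use subadditivity, average over Haar-uniform $R$, and let $\|x_f\|^2\to\kappa p$. This yields $J(\kappa\lambda p)\le p\,\E\sum_iJ(\kappa s_i)$. Divide by $p$ and let $p\to0$. We may assume $\E N<\infty$, and Jensen's inequality then gives
\[
 \kappa\lambda\le\E\sum_iJ(\kappa s_i)\le\E N\cdot J(t),\qquad t=\frac{(1+\eps)\kappa\lambda}{\E N}.
\]
Thus $J(t)/t\ge1/(1+\eps)$. The function $J(t)/t=1-t+O(t^2)$ is nonincreasing, so $t\le\eps+O(\eps^2)$ for small $\eps$. This proves the claim for small $\eps$. For the remaining $\eps$ the bound is trivial once $C$ is large enough.
\end{proof}

\begin{remark}[The tomogram is not being simulated]
For the objects in this proof, the total variation distance between the tomograms of $\pm R\cdot f$ is of order $\sqrt p$ as $p\to0$. For the tilt series it is at most $p\,\E N$, on average over $R$. Hence no scheme with $\E N<\infty$ can be processed into exact samples of the complete tomogram on all of $\X$. The map $\T$ cannot come from such a simulation.
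\end{remark}

\subsection{Moment equivalence under fixed tilts}

Our counterexamples use a parity construction. Given objects $f_1,\dots,f_d$, let $f^\pm=\sum_j\zeta_jf_j$, where the signs are uniform subject to $\prod_j\zeta_j=\pm1$. Any $d-1$ of the signs are independent and uniform. The two mixtures therefore have the same moments below order $d$, while
\begin{align}
 \E\prod_{j=1}^d\widehat{f^+}(\omega_j)-\E\prod_{j=1}^d\widehat{f^-}(\omega_j)=2\sum_{\varsigma\in S_d}\prod_{j=1}^d\widehat f_{\varsigma(j)}(\omega_j). \label{eq:parity}
\end{align}
To compare moments at equal total dose, we weight each slice by its share $\tau$ of the dose:
\[
 \|M\|_\tau^2=\iint\bigl|M\bigl(Q_1^{-1}\iota(\eta_1),\dots,Q_d^{-1}\iota(\eta_d)\bigr)\bigr|^2\,d\eta_1\cdots d\eta_d\;d\tau^{\otimes d}(Q).
\]

\begin{thm}[The threshold for fixed schemes]\label{thm:fixed}
Assume that $n\ge2m-1$ and that the orientations are Haar-uniform.
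\begin{enumerate}
\item Let two tilts have slices whose $m$ principal angles are distinct. For mixtures of compactly supported objects and $d\le2m-1$, the $d$-th moments of the pair of images determine $M^{(d)}$.
\item For every fixed scheme there are two mixtures of Schwartz functions in $\X$ whose tilt series have the same law but whose moments $M^{(2m)}$ differ. In particular, no fixed scheme dominates a complete tomogram, whatever the doses.
\item Let $(n,m)=(3,2)$, and let $\tau$ give mass $1/2$ to each of two tilts whose slices meet at a right angle. Every continuous rotation-invariant function $M$ on $(\R^3)^3$, such as a difference of invariant third moments, satisfies
\begin{align}
 \|M\|_\tau^2\ge\frac{2\sqrt3}{\pi^2}\,\|M\|_{\mathrm{Haar}}^2. \label{eq:pair}
\end{align}
The constant $2\sqrt3/\pi^2\approx0.35$ is best possible for this class of functions.
\end{enumerate}
\end{thm}

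\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
For (1), let $E_1,E_2$ be the slices. The moment $M^{(d)}$ is rotation invariant and real-analytic. It suffices to show that $\SO(n)\cdot(E_1^m\times E_2^{m-1})$ has nonempty interior, since omitting coordinates then gives an open set for each smaller $d$. For $m=1$ this is clear, so let $m\ge2$.

Let $C$ be the $m\times m$ matrix of inner products between orthonormal bases of $E_1$ and $E_2$. Its singular values are the cosines $1\ge\chi_1>\dots>\chi_m\ge0$ of the principal angles. Consider positive definite matrices
\[
 G=\begin{pmatrix}G_1&H\\H^\top&G_2\end{pmatrix},
\]
with diagonal blocks of sizes $m$ and $m-1$, for which the singular values $\gamma_j$ of $H_0=G_1^{-1/2}HG_2^{-1/2}$ satisfy $\chi_j>\gamma_j>\chi_{j+1}$. These matrices form a nonempty open set.

By the converse of Cauchy's interlacing theorem \cite{FP}, every list that interlaces the spectrum of a real symmetric matrix is the spectrum of its compression to some hyperplane. Hence there is $B\in\R^{m\times(m-1)}$ with orthonormal columns and $B^\top C^\top CB=H_0^\top H_0$. It follows that $CB=OH_0$ for some $O\in\mathrm O(m)$. Take the columns of $OG_1^{1/2}$ as coordinates of vectors in $E_1$, and those of $BG_2^{1/2}$ as coordinates of vectors in $E_2$. These vectors have Gram matrix $G$.

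Since $n\ge2m-1$, the set $\mathrm O(n)\cdot(E_1^m\times E_2^{m-1})$ has nonempty interior. It is the union of the closed set $\SO(n)\cdot(E_1^m\times E_2^{m-1})$ and its mirror image. That closed set must therefore have nonempty interior as well.

For (2), put $d=2m$ and $\mathcal V=\SO(n)\cdot(E_{Q_1}\cup\dots\cup E_{Q_N})^d$. This set is closed, and it is invariant under changing the sign of any one vector. Its Gram matrices form a semialgebraic set of dimension at most $2m^2$. The Gram matrices of all $d$-tuples form a set of dimension $2m^2+m$ if $n\ge2m$. If $n=2m-1$, the dimension is $2m^2+m-1$, and $m\ge2$ because $n>m$. In both cases $\mathcal V\ne(\R^n)^d$.

Choose open balls $B_1,\dots,B_d$ whose product misses $\mathcal V$. Let $\widehat f_j\ge0$ be smooth, even, nonzero and supported in $B_j\cup(-B_j)$. Scale these functions so that the mixtures $f^\pm$ take values in $\X$. For every $R$, at least one $R\cdot f_j$ has zero projection at all $N$ tilts, since otherwise $\mathcal V$ would meet $B_1\times\dots\times B_d$. Given $R$, the images thus depend on at most $d-1$ signs, and have the same law under both mixtures. On the other hand, \eqref{eq:parity} is continuous, nonnegative and not identically zero, and so is its rotational average. Hence the moments $M^{(d)}$ differ. The complete tomograms then have different laws, and Corollary~\ref{cor:transfer}(3) rules out domination.

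For (3), integrate out the three radii. Up to a common constant, the two squared norms become the means of one invariant function $\Psi(u_1,u_2,u_3)\ge0$ of three independent unit vectors. For the Haar norm, each $u_j$ is uniform on $\mathbb S^2$. For $\tau$, each $u_j$ is uniform on one of the two great circles, chosen by a fair coin.

Up to rotation, a generic triple is described by three quantities: the angle $\psi$ between $u_1$ and $u_2$, the signed height $z$ of $u_3$ over their plane, and the azimuth of $u_3$ measured from $u_1$. For uniform vectors these are independent, with densities $\frac12\sin\psi$, $\frac12$ and $\frac1{2\pi}$. If $u_1,u_2$ lie on one circle and $u_3$ on the other, they are again independent, with densities $\frac1\pi$, $\frac1\pi(1-z^2)^{-1/2}$ and $\frac1{2\pi}$. The density ratio is $4\pi^{-2}q_3^{-1/2}$, where
\[
 q_3=(1-z^2)\sin^2\psi=\sin^2\psi-\det G
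\]
and $G$ is the Gram matrix of the triple. Define $q_1,q_2$ in the same way. Each vector is alone on its circle with probability $1/4$. Away from coplanar triples, the total density ratio is therefore $\pi^{-2}\sum_kq_k^{-1/2}$. Coplanar triples can only add to the left side of \eqref{eq:pair}.

Let $\epsilon_1=3,\epsilon_2,\epsilon_3$ be the elementary symmetric functions of the eigenvalues of $G$. Then $\sum_kq_k=\epsilon_2-3\epsilon_3$. Schur's inequality $\epsilon_1^3+9\epsilon_3\ge4\epsilon_1\epsilon_2$ gives $\sum_kq_k\le9/4$. By convexity, $\sum_kq_k^{-1/2}\ge2\sqrt3$, which proves \eqref{eq:pair}. Equality is approached by functions supported on non-coplanar triples near a coplanar triple with all angles $2\pi/3$.
\end{proof}

In cryo-EM, the hypothesis of part~(1) says only that the two planes differ. The geometry in part~(3) is obtained by tilting to $\pm45^\circ$, as in orthogonal tilt reconstruction \cite{OTR}.

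\subsection{Non-uniform orientations without tilting}

We return to the original model \eqref{eq:proj}, with $R\sim\rho$. The lifting formula of \cite{BBE} is linear, so it applies to mixtures. In this form it does not extend to non-uniform viewing planes, even when $\rho$ is known and has a positive density.

\begin{thm}[Uniform viewing planes are necessary]\label{thm:untilted}
For a known distribution $\rho$ on $\SO(n)$, the following are equivalent.
\begin{enumerate}
\item The slice $E_R$ is uniformly distributed among $m$-dimensional subspaces.
\item For mixtures of smooth compactly supported objects, the moments of $P(R\cdot f)$ of orders at most $m$ determine the invariant moment $M^{(m)}$.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:untilted}]
Assume (1), and let $O$ be uniform on $\mathrm O(m)$ and independent of $R$. Then $R^{-1}\iota O$ is a uniformly distributed orthonormal $m$-frame. Averaging the projected moment over $\mathrm O(m)$ thus gives the projected moment under the Haar measure. This determines $M^{(m)}$, because any $m$ frequencies can be rotated into $\iota(\R^m)$ \cite[Theorem~3.1]{BBE}.

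Assume that (1) fails. A homogeneous polynomial $q$ of even degree on $\bigwedge^m\R^n$ defines a function $q(E)$ on subspaces, by evaluation at a unit Pl\"ucker vector. These functions form an algebra, since degrees can be matched by multiplying by powers of the squared norm. The algebra contains the constants and separates subspaces. By the Stone--Weierstrass theorem, and after subtracting a constant, some such $q$ of degree $2l$ satisfies $\E_\rho q(E_R)=0$ and $\E_{\mathrm{Haar}}q(E_R)\ne0$.

The polynomial $\Phi(\omega_1,\dots,\omega_m)=q(\omega_1\wedge\dots\wedge\omega_m)$ is symmetric and is even in each argument. Moreover,
\begin{align}
 \Phi\bigl(R^{-1}\iota(\eta_1),\dots,R^{-1}\iota(\eta_m)\bigr)=\det(\eta_1,\dots,\eta_m)^{2l}\,q(E_R). \label{eq:plucker}
\end{align}
Write $\Phi=\sum_{k=1}^r\prod_jp_{kj}(\omega_j)$ with real even polynomials $p_{kj}$. Fix a nonzero real radial $\varphi\in C_c^\infty(\R^n)$, and put $\widehat f_{kj}=p_{kj}\widehat\varphi$. Choose $k$ uniformly and apply the parity construction to $f_{k1},\dots,f_{km}$.

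The two resulting mixtures agree below order $m$. By \eqref{eq:parity}, their unrotated $m$-th moments differ by $(2\,m!/r)\,\Phi\prod_j\widehat\varphi(\omega_j)$. By \eqref{eq:plucker}, on the reference slice this difference averages to zero under $\rho$ but not under the Haar measure. So (2) fails.
\end{proof}

\subsection{Constructive recovery of the unprojected moments}

The map $\T$ has a closed form on polynomials. Write $H(h_1,\dots,h_d)$ for the Wick product of $Y(h_1),\dots,Y(h_d)$. This is the usual noise-corrected polynomial, whose mean is $\prod_j\langle h_j,x_g\rangle$.

\begin{lem}\label{lem:wick}
For either scheme in Theorem~\ref{thm:main},
\[
 \T H(h_1,\dots,h_d)=\sum_{i_1,\dots,i_d\ \mathrm{distinct}}\ \prod_{j=1}^d\frac{c_{i_j}}\lambda\,y_{i_j}\bigl(h_j(Q_{i_j})\bigr).
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:wick}]
Put $h=\sum_jt_jh_j$ in \eqref{eq:exp} and apply $\partial_{t_1}\cdots\partial_{t_d}$ at $t=0$. The difference quotients of $e_h$ converge in $L^4$ to $\lambda^dH(h_1,\dots,h_d)$. Those of $\widetilde e_h$ converge almost surely to $\lambda^d$ times the stated sum. The claim follows from the construction of $\T$.
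\end{proof}

Algorithm~\ref{alg} evaluates this formula in a finite-dimensional model spanned by objects $b_1,\dots,b_p$, chosen so that $x_{b_1},\dots,x_{b_p}$ are orthonormal. Its output is unbiased for the $d$-th moment of the particles' coefficient vectors. Every linear functional of the output has variance at most that of the corresponding Wick estimator from tomograms. The output can therefore be passed to any moment-inversion method for the unprojected model, such as those in \cite{bandeira,nonuniform}.

\begin{algorithm}[t]
\caption{Unprojected moments from random tilt series}\label{alg}
\textbf{Input:} An order $d$, and for each particle a tilt series $(Q_i,s_i,y_i)_{i=1}^N$ from Theorem~\ref{thm:main}.\\
\textbf{Output:} An unbiased estimate of the $d$-th unprojected moment in the basis $b_1,\dots,b_p$.\\
\textbf{Procedure:}
\begin{enumerate}
\item Back-project each image of a particle to the vector
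\[
 z_i=\frac{s_i}{\lambda(1+\kappa s_i)}\,\bigl(y_i(P(Q_i\cdot b_a))\bigr)_{a=1}^p.
\]
\item Set $U_0=1$ and $U_1=\dots=U_d=0$.
\item For $i=1,\dots,N$ and $j=d,\dots,1$, add $j\operatorname{Sym}(U_{j-1}\otimes z_i)$ to $U_j$, where $\operatorname{Sym}$ averages over permutations of the indices.
\item Return the average of $U_d$ over all particles, including those with fewer than $d$ images.
\end{enumerate}
\end{algorithm}

\paragraph{Computational cost.}
For fixed $d$, each image requires one back-projection and $O(p^d)$ further operations. Up to a constant, this is the cost of adding one sample to an ordinary empirical moment. No orientation is estimated. No noise term has to be subtracted either, because each product uses distinct images.

\section{Discussion and outlook}

Whether projection data can stand in for the unprojected model depends on how the tilts are chosen. For mixtures in cryo-EM, one untilted image recovers the invariant second moment exactly when the viewing planes are uniform. Under uniform orientations, a fixed pair recovers the third moment of compactly supported mixtures, but every fixed finite series misses the fourth moment of some mixtures. Random tilts with a random number of images lift every regular statistic, for every orientation distribution, with no increase in variance. Tilting is already used to counter preferred orientations \cite{tan}. Our results give a statistical reason to vary the tilts between particles as well.

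The model has limits. We assume that the tilts are known, that the images of one particle are registered with each other, and that the particle does not change during the exposure. We also draw the scheme independently for each particle, whereas particles in one field of view share their tilts. The image counts are small only when $\SNR$ is small or moderate. Finally, the comparison concerns quadratic loss, testing and divergences, rather than arbitrary loss functions.

Two questions remain. Theorem~\ref{thm:lower} shows that, in cryo-EM and for small $\eps$, the capped scheme is optimal up to a constant when $\SNR\ge1/\eps$. We do not know the best dependence on $\eps$ at lower $\SNR$. Our lift takes one linear factor from each image, while \cite{BBE} shows that an image can supply $m$ factors, so an improvement may be possible. It would also be useful to extend Theorem~\ref{thm:main} to particles that degrade with the accumulated dose.

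\end{document}
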